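# RATIONAL LEARNING IN NETWORKS: WHEN LOCAL MONITORING LEADS TO APPROXIMATE NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

In a discounted repeated game with finitely many players and actions, each player sees the actions of a fixed subset of the others, and his payoff depends only on the actions he sees. He best responds to independent beliefs about the others' strategies, and these beliefs need only be compatible with his own observations. We determine the directed observation networks in which play must eventually be close to an ε-Nash equilibrium of the continuation game, where each player keeps his private history. The complete network gives the theorem of Kalai and Lehrer. When observation is mutual, the guarantee holds if and only if the players on every cycle all observe one another. For every network that fails our condition, there is a game in which all players predict their observations exactly and yet stay away from equilibrium.

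KEYWORDS: Repeated games, rational learning, Nash equilibrium, networks, local monitoring, subjective equilibrium.

## 1. INTRODUCTION

A THEOREM OF KALAI AND LEHRER (1993a) explains how Nash equilibrium can emerge among players who start out knowing neither the strategies nor the payoffs of their opponents. If each maximizes discounted utility against beliefs that are compatible with the truth, play eventually resembles that of an ε-Nash equilibrium. The theorem assumes that everyone sees everyone's actions. In large groups this is rarely so. A firm watches its own competitors, but usually not their competitors in other markets.

Most later work keeps perfect monitoring and examines the other assumptions. Sandroni (1998) and Norman (2022) weaken what is asked of beliefs. Nachbar (1997) and Foster and Young (2001) show how hard prediction is to reconcile with optimization, while Noguchi (2015) and Kang (2026) relax exact optimization. Levy (2015) proves that the approximate equilibrium in the theorem cannot be replaced by an exact one.

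Without perfect monitoring, the known conclusions are of a different kind. Kalai and Lehrer (1995) obtain convergence to subjective equilibria, in which players may remain mistaken about the consequences of deviating. Wyeth et al. (2025) reach approximate Nash equilibrium in general computable environments, but for that result their players explore by Thompson sampling instead of maximizing expected utility. Battigalli et al. (2023) compare self-confirming and Nash equilibria on networks at the level of the stage game, where threats play no role.

For forward-looking players who see only their neighbors, three difficulties arise.

1. A neighbor may fail to recognize a deviation, because she does not know what the deviator has seen.

2. A player who punishes one neighbor may look like a deviator to another.

3. A player may fear that his neighbors will be alerted, or will coordinate, through people he cannot see.

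This paper identifies the networks in which these difficulties can always be overcome. We call them *transparent*. The definition consists of three elementary conditions on a directed graph. We keep the assumptions that players know their own payoffs and hold independent beliefs. We assume that payoffs depend only on observed actions, and we require absolute continuity only for each player's own observations. In a transparent network, play then approaches an ε-Nash equilibrium of the continuation game with private histories (Theorem 1). In any other network this fails for suitable action sets, payoffs, and beliefs (Theorem 2). To our knowledge, both results are new.

Complete networks are transparent, so Theorem 1 contains Theorem 2 of Kalai and Lehrer (1993a). Trees are transparent too, while circles of four or more players are not. This contrasts with the folk theorem of Renault and Tomala (1998), where alternative routes between players are what makes enforcement possible.

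The proof borrows two ideas. One is the merging of opinions of Blackwell and Dubins (1962). The other, from Kalai and Lehrer (1993a, b) and Fudenberg and Levine (1993), is to treat a deviator as he expected to be treated. We select the deviator by a simple likelihood test; see Alon et al. (2022) for a general treatment of that problem under perfect monitoring. Two steps are specific to networks. We show that a player's beliefs become accurate even about deviations that his neighbors would not notice. We also protect the rest of the network from a punishment, by having its target privately simulate the behavior that the punishers have abandoned.

Section 2 gives examples, and Sections 3 and 4 present the model and the results. Sections 5 and 6 prove the two theorems. Section 7 discusses the assumptions and games of incomplete information.

## 2. EXAMPLES AND ELABORATION

**Example 2.1:** *Equilibrium with Private Histories*

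Players 1, 2, and 3 stand on a line, and adjacent players see each other. Everyone has actions 0 and 1. Players 1 and 3 want to match player 2, whose payoff is constant. In odd periods all three toss fair coins. In even periods players 1 and 3 repeat their last actions, and player 2 plays the sum of those two actions modulo 2.

Neither end player can predict player 2, so this is a Nash equilibrium. Yet an outsider who knew the whole history could often tell player 1 that he is about to make the wrong choice. Even with correct beliefs, then, a player's continuation can be required to be optimal only given what he has seen. Our notion of convergence requires this, with expectations computed from the *true* distribution of what he has not seen.

**Example 2.2:** *A Line and a Circle*

On the same line, suppose that in view of what player 3 has done, player 2 will certainly not take action $a$ today. His belief about player 1's reaction to $a$ seems to go untested. But that reaction depends only on the history that players 1 and 2 share. If $a$ is plausible given the shared history, there are other histories of player 2, with the same shared part, after which he does take $a$. The same belief is tested there. If $a$ is implausible given the shared history, player 1 can recognize it and respond as player 2 expects.

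Now close the line into a circle by adding a player 4, adjacent to 1 and 3. Player 2 may believe that player 4 supplies his neighbors with secret coin tosses, which they would use to coordinate a punishment. In fact player 4 may never randomize. Nothing that player 2 sees corrects him, and he can be deterred forever by a threat that his neighbors are in no position to carry out promptly. Section 6 makes this precise.

## 3. THE MODEL AND ASSUMPTIONS

### 3.1. *The Repeated Game*

There are $n$ players. Player $i$ has a finite nonempty action set $\Sigma_i$. After every period he *observes* the actions of a fixed set of players $O_i$, which includes himself. The sets $O_i$ form the *network*. We write $j\to i$ if $j\in O_i\setminus\{i\}$. Player $j$ *influences* $i$ if $j=i$ or there is a directed path from $j$ to $i$.

For a set $P$ of players, a *$P$-history* lists their actions in finitely many initial periods. For an infinite play path $z$, let $z(t)$ be its first $t$ periods, and let $z_P(t)$ be the corresponding $P$-history. We write $z^i(t)$ for $z_{O_i}(t)$.

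A *strategy* of player $i$ assigns a mixed action to every $O_i$-history. A strategy vector $g$ induces a distribution $\mu_g$ on play paths. Its marginal on the actions of $O_i$ is $\mu_g^i$. By Kuhn's theorem (see Aumann (1964)), a rule that remembers its own private randomizations is equivalent to a strategy.

The distance between distributions is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

### 3.2. *The Payoffs*

Player $i$'s stage payoff $u_i$ is a function of the actions of $O_i$, normalized to lie in $[0,1]$. His discount factor is $\lambda_i\in(0,1)$. Let $a^s$ be the action combination of period $s$. For an $O_i$-history $h$ of length $t$ with positive probability under $g$, put
$$U_i(g\mid h)=E_g\Big[(1-\lambda_i)\sum_{s\ge0}\lambda_i^s\,u_i(a^{t+s+1})\,\Big|\,h\Big].$$
His *regret* at $h$ is
$$r_i(g\mid h)=\sup_\sigma U_i(\sigma,g_{-i}\mid h)-U_i(g\mid h),$$
where $\sigma$ ranges over the strategies that agree with $g_i$ in the first $t$ periods.

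### 3.3. *Behavior and Beliefs*

Let $f$ be the strategy vector actually played. Player $i$'s belief is a strategy vector $f^i$ in the same network, with $f^i_i=f_i$. By Kuhn's theorem, this covers independent priors over the opponents' strategies.

DEFINITION 1: The vectors $f,f^1,\dots,f^n$ form a *rational learning process* if, for every $i$:

(i) $f_i$ is a best response to $f^i_{-i}$; and

(ii) $\mu^i_f$ is absolutely continuous with respect to $\mu^i_{f^i}$.

Predictions are *exact* if $\mu^i_f=\mu^i_{f^i}$ for every $i$.

## 4. STATEMENT OF THE MAIN RESULTS

DEFINITION 2: The vector $f$ *approaches Nash equilibrium* if for every $\varepsilon>0$ there are strategy vectors $g^0,g^1,\dots$, with $g^t$ agreeing with $f$ in the first $t$ periods, that have the following property. For $\mu_f$-almost every $z$ there is a time $T$ such that, for all $t\ge T$:

(a) $\|\mu_{g^t}(\cdot\mid z(t))-\mu_f(\cdot\mid z(t))\|\le\varepsilon$; and

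(b) $r_i(g^t\mid z^i(t))\le\varepsilon$ for every $i$.

Condition (a) concerns the entire infinite future of all the players. To interpret (b), consider the *continuation game* in which chance draws $z(t)$ from $\mu_f$, tells each player his own part, and lets play proceed. Regrets are bounded, so Fatou's lemma shows that $g^t$ is a $2\varepsilon$-Nash equilibrium of this game for all large $t$.

In the complete network, (b) says that the continuation of $g^t$ after $z(t)$ is an ε-Nash equilibrium of the repeated game. Definition 2 then gives the conclusion of Theorem 2 of Kalai and Lehrer (1993a). Their notion of ε-closeness holds whenever the distance is below $\varepsilon^2/3$ and $\varepsilon\le1$: take as their set $Q$ the set where the ratio of densities is within $\varepsilon$ of 1.

For $j\in O_i\setminus\{i\}$, the *branch* $B_i(j)$ consists of $j$ and every player from whom there is a directed path to $j$ whose vertices, other than $j$, all lie outside $O_i$. These are the players who can pass information to $j$ without $i$ seeing it.

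DEFINITION 3: The network is *transparent* if, whenever $i$ observes $j\ne i$ and also influences $j$:

(T1) $j$ observes $i$;

(T2) $B_i(j)\cap B_i(v)=\emptyset$ for every $v\in O_i\setminus\{i,j\}$; and

(T3) every member of $O_i$ who is observed by someone in $B_i(j)$ is observed by $j$.

In words, a neighbor who can react to $i$ sees him directly. She shares no hidden source of information with his other neighbors. And she gets no hidden reports on those of his neighbors whom she does not see.

THEOREM 1: *In a transparent network, for all action sets, payoffs, and discount factors as in Section 3, the strategy vector $f$ of every rational learning process approaches Nash equilibrium.*

THEOREM 2: *Suppose the network is not transparent. Then there are a game, with between one and three actions per player and discount factors $1/2$, a rational learning process with exact predictions, and a number $\gamma>0$, such that*
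$$\|\mu_g-\mu_f\|+\sum_iE_f\,r_i(g\mid z^i(t))\ge\gamma$$
*for every $t\ge n$ and every $g$ that agrees with $f$ in the first $t$ periods. In particular, $f$ does not approach Nash equilibrium.*

The last assertion follows from Fatou's lemma, because $\|\mu_{g^t}-\mu_f\|$ is the expectation of the distance in (a).

COROLLARY 1: *Suppose observation is mutual, so that the network is an undirected graph. Every rational learning process in every game on the network approaches Nash equilibrium if and only if the vertices of each cycle are pairwise adjacent.*

PROOF: Condition (T1) is automatic. Condition (T3) follows from (T2), since a member of $B_i(j)\setminus\{j\}$ who is adjacent to $v\in O_i$ belongs to $B_i(v)$.

If (T2) fails, two neighbors of $i$ are joined by a path with nonempty interior outside $O_i$. This gives a cycle through $i$ and a player not adjacent to $i$. Conversely, let a cycle contain nonadjacent players $i$ and $w$. Follow it from $w$ in both directions until it first meets $O_i$. This yields two distinct neighbors of $i$ whose branches both contain $w$. *Q.E.D.*

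These graphs are known as block graphs. Among directed networks, those without directed cycles are transparent. Transparency is also preserved by adding a player whom nobody else observes, or one whom everybody observes and who observes only himself.

## 5. BAYESIAN LEARNING IN TRANSPARENT NETWORKS

Throughout this section the network is transparent and a rational learning process is fixed.

### 5.1. *Clubs*

Two distinct players are *partners* if they observe each other. A *club* is a maximal set of two or more mutual partners. Let $E_i$ be the set of members of $O_i\setminus\{i\}$ who are not partners of $i$. Let $R_i$ be the set of players who influence some member of $E_i$.

LEMMA 1: (a) *The sets $\{i\}$, $R_i$, and $B_i(j)$, for the partners $j$ of $i$, are pairwise disjoint. Members of $R_i$ observe only $R_i$. For a partner $j$, members of $B_i(j)$ observe only $B_i(j)\cup(O_i\cap O_j)$.*

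(b) *Two clubs share at most one player. In a club $c$, the set $P_c=O_i\cap O_j$ is the same for all distinct $i,j\in c$, and the set $B(c,j)=B_i(j)$ is the same for all $i\in c\setminus\{j\}$. No member of $c$ influences a member of $E_c=P_c\setminus c$.*

(c) *Let $R_c$ be the set of players who influence some member of $E_c$. The sets $R_c$ and $B(c,j)$, $j\in c$, partition the players who influence $c$. Members of $B(c,j)\setminus\{j\}$ observe only $B(c,j)\cup E_c$.*

PROOF: (a) By (T1), $i$ influences no member of $E_i$. Hence $R_i$ contains neither $i$ nor a partner of $i$. For $w\in R_i$, the first member $v$ of $O_i$ on a path from $w$ to $E_i$ therefore lies in $E_i$, and $w\in B_i(v)$. Disjointness now follows from (T2).

The assertion about $R_i$ holds by definition. Suppose a member of $B_i(j)$ observes $w$. If $w\notin O_i$, then $w\in B_i(j)$. Otherwise $w\in O_i\cap O_j$ by (T3).

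(b) Let $i,j,k$ be mutual partners. A member of $(O_i\cap O_j)\setminus O_k$ would belong to $B_k(i)\cap B_k(j)$, contrary to (T2). So $O_i\cap O_j\subseteq O_k$. It follows that $O_i\cap O_j=\bigcap_{k\in c}O_k$ for distinct members $i,j$ of a club $c$. It also follows that any two common partners of $i$ and $j$ observe each other, so only one club contains both $i$ and $j$.

By (a), walking backward from $j$ along a path that otherwise avoids $P_c$ never leaves $B_i(j)$. Since $P_c\subseteq O_i$, the set $B_i(j)$ consists exactly of the starting points of such paths. This description does not involve $i$.

A member of $E_c$ influenced by $c$ would, by (T1), be a partner of everyone in $c$. This contradicts maximality.

(c) For $i\in c$ we have $E_c\subseteq E_i$, and so $R_c\subseteq R_i$. By (a), $R_c$ meets no $B(c,j)$.

Suppose $w\in B_i(j)\cap B_j(i)$ for distinct $i,j\in c$. Then $w\notin O_i$. Take a path from $w$ to $i$ within $B_j(i)$, and let $v$ be its first vertex in $O_i$. We have $v\ne i$, because the predecessor of $i$ is in $O_i$. We have $v\ne j$, because $j\notin B_j(i)$. Thus $w\in B_i(v)\cap B_i(j)$, contrary to (T2).

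The sets are therefore disjoint. All their members influence $c$. Their union contains $c$ and everyone observed by its members, so it contains all who influence $c$.

Finally, suppose $w\in B(c,j)\setminus\{j\}$ observed some $i\in c\setminus\{j\}$. Since $w$ influences $i$, (T1) would put $w$ in $O_i$. This is impossible for a member of $B_i(j)\setminus\{j\}$. *Q.E.D.*

### 5.2. *Reduced Strategies*

Fix a strategy vector $g$, a club $c$, and $j\in c$. For a $P_c$-history $p$, let $W(p)$ be the probability that $j$ takes the actions listed in $p$ when $B(c,j)$ follows $g$ and the other members of $P_c$ are made to act as in $p$. This is well defined by Lemma 1.

For a one-period extension $pa$, the number $W(pa)$ depends on $a$ only through $a_j$, and its sum over $a_j$ is $W(p)$. Define the *reduced strategy* of $j$ by
$$g_{c,j}(p)(a_j)=W(pa)/W(p),$$
with an arbitrary mixed action when $W(p)=0$.

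LEMMA 2: *Let $B(c,j)$ follow $g$, and let the other players use any strategies. Delete $B(c,j)\setminus\{j\}$ and let $j$ follow $g_{c,j}$. This does not change the joint distribution of the actions of the remaining players who influence $c$. The replacement can be made simultaneously for several members of one club, or for several partners of one player.*

PROOF: The probability of a history of the players who influence $c$ is a product with one factor for each player and period. By Lemma 1(c), the actions of $B(c,j)\setminus\{j\}$ occur only in the factors belonging to $B(c,j)$. Summing the product of those factors over these actions gives $W(p)$. This is also the product of the probabilities that $g_{c,j}$ assigns to $j$'s actions along $p$. In a simultaneous replacement the branches are disjoint, so the sums separate. *Q.E.D.*

This is the usual factorization argument for graphical models (see Pearl (1988)). For distinct $i,j\in c$, write
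$$\alpha_{c,j}=f_{c,j},\qquad\beta^i_{c,j}=(f^i)_{c,j}.$$
Whatever strategy player $i$ uses, his partners act as though they were independently following the strategies $\alpha_{c,j}$. He believes that they follow the strategies $\beta^i_{c,j}$. The rest of what he sees is generated by $R_i$, which he cannot affect.

### 5.3. *Merging*

Fix an integer $m\ge1$ and a number $\eta\in(0,1)$. Let $d_i(t)$ be the distance between the distributions of $i$'s next $m$ observations, given $z^i(t)$, under $f$ and under $f^i$.

We use the following theorem of Blackwell and Dubins (1962). If $\nu\ll\nu'$ are distributions on sequences from a finite set, then the distance between their conditional distributions, given the first $t$ terms, tends to zero $\nu$-almost surely. Hence $d_i(t)\to0$ almost surely under $\mu_f$.

Call a $P_c$-history $p$ *inaccurate* if $\|\alpha_{c,j}(p)-\beta^i_{c,j}(p)\|>\eta$ for some distinct $i,j\in c$. Let $I_t$ be the event that $z_{P_c}(s)$ is inaccurate for some club $c$ and some $s\ge t$.

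By Lemma 2, the distance between $\alpha_{c,j}$ and $\beta^i_{c,j}$ at $z_{P_c}(s)$ is at most $d_i(s)$. So the events $I_t$ decrease to a null set. Consequently, for every set $P$ of players,
$$\mu_f(I_t\mid z_P(t))\to0\quad\text{almost surely}.\tag{1}$$
Indeed, for fixed $s$, martingale convergence bounds the upper limit by the probability of $I_s$ given all the actions of $P$. That bound decreases to zero almost surely as $s\to\infty$.

### 5.4. *Construction of the Equilibrium*

Fix a time $t$. An action $a_j$ of $j\in c$, taken after a $P_c$-history $p$ of length at least $t$, is *unlikely in $c$* if $\alpha_{c,j}(p)(a_j)<\eta$. The first member to take such an action becomes the permanent *suspect* of $c$, with ties broken by index.

The club *turns against* its suspect at the first inaccurate $P_c$-history at which it already has a suspect. Both the suspect and the turn are determined by the $P_c$-history, so all members of $c$ know them.

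For a set $F$ of clubs, define a strategy vector $g^F$. In the first $t$ periods it agrees with $f$. After that, player $j$ obeys two rules.

1. Once a club $c\in F$ containing $j$ has turned against some $i\ne j$, player $j$ follows $\beta^i_{c,j}$ forever, using the actual $P_c$-history. If several clubs qualify, she uses the first to turn, with ties broken in a fixed order.

2. Until then she applies $f_j$ to a *virtual* $O_j$-history. This is her actual history, with one exception. Once a club $c\in F$ has turned against her, she replaces the subsequent actions of each $k\in c\setminus\{j\}$ by independent private draws from $\alpha_{c,k}$, evaluated at the virtual $P_c$-history.

Let $g^t$ be $g^F$ when $F$ is the set of all clubs. It prescribes the same behavior as $f$ until some club reaches an inaccurate history of length at least $t$. Therefore
$$\|\mu_{g^t}(\cdot\mid z(t))-\mu_f(\cdot\mid z(t))\|\le\mu_f(I_t\mid z(t)).\tag{2}$$

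The next proposition says that $g^t$ makes every player's beliefs nearly true, including his beliefs about deviations. Put $M=\max_j|\Sigma_j|$ and $K=n+M\sum_c|c|$.

PROPOSITION 1: *Let $h=z^i(t)$ have positive probability under $f$, and let $\sigma$ agree with $f_i$ in the first $t$ periods. Given $h$, the distributions of $i$'s next $m$ observations under $(\sigma,g^t_{-i})$ and under $(\sigma,f^i_{-i})$ are within*
$$\Delta_i(t)=Km\eta+d_i(t)+\mu_f(I_t\mid h)+\eta^{-m}\sum_{c\ni i}\mu_f(I_t\mid z_{P_c}(t)).$$

PROOF: We remove clubs from $F$ until only those containing $i$ remain, bounding each time the change in the distribution of his next $m$ observations. Then we compare the result with his belief. Probabilities are conditional on $h$ unless stated otherwise.

Let $D$ be the set of players who both influence $i$ and are influenced by him. By (T1), every arrow within $D$ joins partners. So $D$ is connected by chains of partners. Each club is contained in $D$ or disjoint from it.

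*Step 1: Clubs outside $D$.* Players who do not influence $i$ are irrelevant. Those who influence him but lie outside $D$ observe only one another. Their play under $g^t$ can be coupled with their play under $f$ until one of their clubs reaches an inaccurate history of length at least $t$. The strategies of the members of $D$ do not involve these clubs. Removing all clubs outside $D$ thus changes the distribution by at most $\mu_f(I_t\mid h)$.

*Step 2: Clubs in $D$ that do not contain $i$.* Measure the distance of a club from $i$ by the shortest chain of partners from $i$ to one of its members. Remove these clubs one at a time, in order of decreasing distance. Let $c$ be the next one.

By Lemma 1(b), $i\notin R_c$. So $i\in B(c,j)\setminus\{j\}$ for exactly one $j\in c$. Put
$$L=\bigcup_{k\in c\setminus\{j\}}B(c,k).$$
By Lemma 1(c), partners who lie in different branches of $c$ must both belong to $c$. Any other club in $D$ that meets $L$ therefore lies within one branch of $L$, and every chain from $i$ to it passes through $j$. Such a club is farther from $i$ than $c$ is, and has already been removed.

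It follows that everyone in $L$ follows $f$ until $c$ turns. Use Lemma 2 to replace the branches in $L$ by reduced strategies. If $c$ is removed, each $k\in c\setminus\{j\}$ follows $\alpha_{c,k}$ throughout. If $c$ is retained, each does so until $c$ turns. In particular, the probability that someone other than $j$ becomes the suspect within $m$ periods is at most $|c|Mm\eta$.

Couple the two processes as follows. They are identical until $c$ turns. If it turns against $j$, identify her private draws, in the process where $c$ is retained, with the real actions of $c\setminus\{j\}$ in the process where it is removed. These are drawn from the same reduced strategies at the same histories. So $j$ supplies the same input to $f_j$ in both processes.

By Lemma 1(b), the histories of $j$'s other clubs do not include the actions of $c\setminus\{j\}$. By Lemma 1(c), no other player outside $L$ who influences $i$ observes anyone in $L$. Hence the coupling preserves the actions of $B(c,j)\cup R_c$, which include everything that $i$ sees, unless someone other than $j$ becomes the suspect. Removing $c$ changes the distribution by at most $|c|Mm\eta$.

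*Step 3: Clubs that contain $i$.* Only these remain, and each partner of $i$ belongs to exactly one of them. Replace the partners' branches by reduced strategies. A partner $j\in c$ now follows $\alpha_{c,j}$ until $c$ turns, and follows $\beta^i_{c,j}$ afterward if the turn is against $i$. Call this the *real* process. In the *subjective* process she always follows $\beta^i_{c,j}$.

In both processes the future actions of $E_i$ form an exogenous sequence, unaffected by $\sigma$. Its two distributions over $m$ periods are within $d_i(t)$. At that cost, we may give it its real distribution in both.

Now couple the processes period by period. Stop if some club $c\ni i$

(A) acquires a suspect other than $i$, or

(B) reaches, while it has no suspect, an inaccurate history of length between $t$ and $t+m-1$.

Before stopping, each such club is either at an accurate history or has turned against $i$. So each partner's two mixed actions are within $\eta$. The coupling therefore fails before stopping with probability at most $nm\eta$. In the real process, (A) has probability at most $|c|Mm\eta$ for each $c$.

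It remains to bound the real probability of (B). Let $p_0=z_{P_c}(t)$, and let $p$ be an extension of $p_0$, possibly $p_0$ itself, at which (B) first occurs for $c$. For $j\in c$, let $A_j(p)$ be the product of the probabilities that $\alpha_{c,j}$ assigns to $j$'s actions in $p$ after time $t$. Let $e(p)$ be the $\mu_f$-probability, given $p_0$, that $E_c$ acts as in $p$. Lemma 2, applied to all members of $c$, gives
$$\mu_f(p\mid p_0)=e(p)\prod_{j\in c}A_j(p).$$
There is no suspect at $p$, so $A_i(p)\ge\eta^m$.

Conditioning on $h$ in place of $p_0$ does not change $e(p)$. Indeed, the factorization in the proof of Lemma 2 makes the past histories of $R_c$ and $B(c,i)$ independent given $p_0$. The history $h$ is determined by $p_0$ and the history of $B(c,i)$, while $R_c$ observes only itself.

Bounding the probability of each of $i$'s own actions by 1, we find that the real probability of $p$ is at most
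$$e(p)\prod_{j\in c\setminus\{i\}}A_j(p)\le\eta^{-m}\mu_f(p\mid p_0).$$
These histories $p$ describe disjoint subevents of $I_t$. So (B) has probability at most $\eta^{-m}\mu_f(I_t\mid p_0)$ for the club $c$. Adding the bounds from the three steps proves the proposition. *Q.E.D.*

PROOF OF THEOREM 1: Given $\varepsilon$, choose $m$ and then $\eta$ so that $Km\eta+2\lambda_i^m<\varepsilon$ for every $i$. Condition (a) of Definition 2 follows from (1) and (2).

Let $h=z^i(t)$ have positive probability under $f$. By absolute continuity it has positive probability under $f^i$. Since $f_i$ is a best response, $r_i(f^i\mid h)=0$. Periods after $t+m$ have total weight $\lambda_i^m$. So Proposition 1 gives, for every $\sigma$ as there,
$$U_i(\sigma,g^t_{-i}\mid h)\le U_i(f^i\mid h)+\Delta_i(t)+\lambda_i^m.$$
Averaging (2) given $h$, and using the definition of $d_i(t)$, we also have
$$U_i(g^t\mid h)\ge U_i(f^i\mid h)-\mu_f(I_t\mid h)-d_i(t)-\lambda_i^m.$$
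By (1) and the convergence of $d_i(t)$, almost surely
$$\limsup_{t\to\infty}r_i(g^t\mid z^i(t))\le Km\eta+2\lambda_i^m<\varepsilon.$$
This gives (b). *Q.E.D.*

COROLLARY 2: *In a transparent network, a rational learning process with exact predictions induces the same distribution of play as some Nash equilibrium of the repeated game.*

PROOF: Take $t=0$. All forecast errors vanish, so $\mu_f(I_0)=0$. The vector $g^0$ induces $\mu_f$ and leaves player $i$ an initial regret of at most $Km\eta+2\lambda_i^m$. Let $m\to\infty$ with $\eta=m^{-2}$, and take a subsequence of these vectors that converges at every history. Discounted payoffs and probabilities of finite histories are continuous under this convergence. The limit is therefore a Nash equilibrium inducing $\mu_f$. *Q.E.D.*

## 6. NETWORKS THAT ARE NOT TRANSPARENT

We give one construction for each condition of Definition 3. The first uses, in part, conflicting beliefs about a third player, a source of non-Nash behavior discussed by Fudenberg and Levine (1993). The second uses the familiar gap between independent and correlated punishment. On correlation generated by play itself, see Lehrer (1991) and Gossner and Tomala (2007).

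PROOF OF THEOREM 2: Players who are not mentioned have a single action. Unless stated otherwise, a player has payoff zero and correct beliefs. Fix $t\ge n$ and a vector $g$ as in the theorem, and put $\delta=\|\mu_g-\mu_f\|$.

*Case 1: (T1) fails.* Among the violating pairs $(i,j)$, choose one for which a shortest path
$$i=v_0\to v_1\to\dots\to v_l=j$$
has minimal length. Then $l\ge2$. Put $v=v_{l-1}$.

We may assume that either $i$ does not observe $v$, or $v$ observes $j$. To see this, suppose neither holds. If $l>2$, then $(i,v)$ is a violating pair with a shorter path. If $l=2$, then $(j,v)$ is a violating pair with shortest path $j\to i\to v$, and $j$ does not observe the middle player. We use that pair instead.

Give the players on the path the actions 0 and 1. Since the path is shortest, $j$ observes none of them except $v$ and herself. Let
$$u_i=\tfrac12(1-a_j)(1+2^{-l}a_i).$$
Under $f$ everyone on the path always plays 0, with one exception: if $i$ does not observe $v$, then $v$ tosses a fair coin in every period. If $i$ does observe $v$, then $v$ observes $j$, and we set $u_v=a_j$. Her strategy is optimal, since $j$ always plays 0.

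Player $i$ believes that each later player on the path plays 0 until her predecessor has played 1, and plays 1 forever after. This belief predicts his observations exactly. Under it, a first use of action 1 yields a continuation payoff of at most $\frac12(1+2^{-l})(1-2^{-l})<\frac12$. So $f_i$ is optimal.

Put $m=l+1$. For $\omega\in\{0,1\}^m$, let $\pi(\omega)$ be the probability, averaged over $z(t)$, that $g_j$ plays 1 in one of the next $m$ periods if $v$ plays the sequence $\omega$. We bound it in each of the two situations.

Suppose $u_v=a_j$. Playing $\omega$ earns $v$ at least $2^{-m}\pi(\omega)$, whereas $g$ gives her at most $\delta$. Thus
$$\pi(\omega)\le2^m\big(\delta+E_f\,r_v(g\mid z^v(t))\big).$$

Suppose instead that $v$ tosses coins. Let $\delta_z$ be the distance between $\mu_g$ and $\mu_f$ given $z(t)$, so that $E_f\delta_z=\delta$. Consider a history of $j$ in which, since time $t$, she has played 0 and $v$ has followed an initial part of $\omega$. Its conditional probability under $g$ is at least $2^{-m}-\delta_z$. If $g_j$ plays 1 there with probability $y$, then $y(2^{-m}-\delta_z)\le\delta_z$, and so $y\le2^{m+1}\delta_z$. Hence
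$$\pi(\omega)\le m2^{m+1}\delta.$$

Now let $i$ always play 1 after time $t$. Since $j$ reacts only to $v$, she plays 1 within $m$ periods with probability at most $\sum_\omega\pi(\omega)$. Player $i$ therefore earns at least
$$\tfrac12(1+2^{-l})(1-2^{-l-1})\Big(1-\sum_\omega\pi(\omega)\Big),$$
while $g$ gives him at most $\frac12+\delta$. Since $(1+2^{-l})(1-2^{-l-1})>1$, the sum of $\delta$ and the expected regrets is bounded below by a positive number that depends only on $l$.

*Case 2: (T1) holds and (T2) fails.* There are partners $i,j$, a player $v\in O_i\setminus\{i,j\}$, and a player $w\in B_i(j)\cap B_i(v)$. Necessarily $w\notin O_i$. Let $H$ consist of $w$ and the players reachable from $w$ by paths outside $O_i$. Each of $j$ and $v$ observes a member of $H$.

Give $i$, $v$, and the members of $H$ the actions 0 and 1. Give $j$ the actions 0, 1, and *rest*. We specify $i$'s loss, $1-u_i$. If $j$ rests, it is $(1-a_i)/5$. Otherwise it is 1 when $a_i=a_j=a_v$, and 0 when not.

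Under $f$, the members of $H$ always play 0, player $v$ tosses a fresh coin in every period, and $j$ always rests. Player $i$ plays 1 in the first $n$ periods and 0 afterward.

Player $i$ believes the following.

- Player $w$ tosses a fresh coin in every period, and the other members of $H$ relay the results along a tree of shortest paths within $H$. So in each period $s>n$, both $j$ and $v$ know the result $b_s$ of the toss in period $s-n$.
- Player $v$ tosses her own coins in the first $n$ periods, and plays $b_s$ afterward.
- Player $j$ rests until $i$ has played 1 in some period after $n$, and plays $b_s$ from then on.

This belief predicts his observations exactly. Under it, a first use of action 1 after period $n$ brings a loss of 0 at once and an expected loss of $1/2$ in every later period. The discounted loss is $1/4>1/5$. So $f_i$ is optimal.

Against $g$, let $i$ deviate as follows. In period $t+1$ he plays 1. Except with probability at most $\delta$, player $j$ rests and all of $H$ play 0 in that period. On this event his observations determine the complete history, and hence the independent mixed actions of $j$ and $v$ in period $t+2$. He best responds to those mixed actions. Since $\min\{xy,(1-x)(1-y)\}\le1/4$ for $x,y\in[0,1]$, and resting costs him at most $1/5$, his expected loss in that period is then at most $1/4$. Afterward he tosses fair coins, which holds his expected loss to at most $1/2$ per period.

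His expected discounted loss is thus at most
$$\tfrac12\cdot0+\tfrac14\cdot\tfrac14+\tfrac14\cdot\tfrac12+\delta=\tfrac3{16}+\delta.$$
Under $g$ it is at least $\frac15-\delta$. Therefore
$$E_f\,r_i(g\mid z^i(t))\ge\tfrac1{80}-2\delta.\tag{3}$$

*Case 3: (T1) and (T2) hold and (T3) fails.* There are partners $i,j$, a player $v\in O_i\setminus O_j$, and a path
$$v\to w_1\to\dots\to w_l\to j$$
with $l\ge1$ and all the $w$'s outside $O_i$. By (T2), $v$ observes none of the $w$'s. Nor does she observe $i$ or $j$. Otherwise $w_1$ would influence her, and (T1) would make her observe $w_1$.

Use the action sets of Case 2, with $H=\{w_1,\dots,w_l\}$. When $j$ rests, $i$'s loss is as before. Otherwise it is $1/2$ when $a_j=a_v$, and 0 when not. The vector $f$ is as in Case 2, except that $v$ tosses one coin in the first period and repeats the result forever.

Player $i$ has the correct belief about $v$. He believes that the $w$'s relay her coin to $j$. He also believes that $j$ rests until he has played 1 after period $n$, and then copies the coin forever. As in Case 2, his predictions are exact and $f_i$ is optimal.

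Against $g$, let him always play 1 after time $t$. Consider the event that $j$ rests and all of $H$ play 0 in period $t+1$, and that $v$ repeats her coin in periods $t+1$ and $t+2$. His deviation does not affect the probability of this event, which is at least $1-\delta$. On the event, $j$ enters period $t+2$ with the same history however the coin fell. So the event contributes at most $1/4$ to his expected loss in that period. His loss never exceeds $1/2$, and (3) follows again.

In Cases 2 and 3 we may take $\gamma=1/160$. *Q.E.D.*

## 7. REMARKS

### 7.1. *Weaker Learning and Weaker Optimization*

Absolute continuity was used for only two purposes. It gives every history that can occur positive subjective probability, and it makes $d_i(t)\to0$ almost surely for each fixed horizon $m$. Theorem 1 therefore holds whenever these two properties do.

Exact optimization can likewise be replaced by the condition that $r_i(f^i\mid z^i(t))\to0$ almost surely. This adds one vanishing term to the first inequality in the proof of the theorem. Relaxations of the kind studied by Sandroni (1998) and Kang (2026) thus carry over to every transparent network.

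### 7.2. *Games with Incomplete Information*

Let each player's payoff function be drawn independently from a countable set and revealed only to him. Suppose a Bayesian Nash equilibrium is played on a transparent network, and fix a type vector of positive probability. Each realized strategy is a best response to independent beliefs that give positive probability to the others' realized strategies. So Definition 1 is satisfied. By Theorem 1, play approaches Nash equilibrium, in the sense of Definition 2, in the game with the realized payoffs.

### 7.3. *The Scope of the Characterization*

The requirement that payoffs depend only on observed actions cannot simply be dropped. A player who is paid for matching someone he never sees, and who receives no other feedback, can guess wrongly forever.

Theorem 2 concerns the guarantee over all games and all beliefs satisfying Definition 1. Its examples are free to choose the action sets, and their beliefs may be wrong about actions that the player never sees. Particular games on a nontransparent network may still have the convergence property, and we do not characterize them.

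Finally, Levy's (2015) example lies within our model. So the ε in condition (b) of Definition 2 cannot in general be replaced by zero.
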